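# Marginal variable selection for Gaussian functional linear models with generic hereditary interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functional linear regression with pairwise interactions, in the strong heredity parameterization of Feng, Zhang and Tong (2021), and ask which predictors take part in an interaction. We assume that the predictors are jointly Gaussian and that the interaction multipliers are generic. We also assume that the eigenvalues and main effect coefficients of the interacting predictors decay at exact polynomial rates. We prove that the question can then be settled for each predictor from its joint law with the response alone, through an identity between three cumulant surfaces. The other predictors need not be observed. Their dependence is unrestricted, except that a non-interacting predictor must not be a linear function of the interacting ones.

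The cost of the resulting procedure is linear in the number of recorded predictors. It is exact with high probability from a sample whose size is logarithmic in that number, and polynomial in the number of interacting predictors and in the reciprocal of a separation parameter. Under a Hölder condition, two noisy measurements of each curve at uniformly random times suffice. A lower bound shows that polynomial dependence on the separation is necessary, although the exponents do not match.

**Keywords** Functional linear model · Heredity structure · Hidden confounding · Identifiability · Marginal screening · Variable selection

## 1 Introduction

A scalar outcome often depends on several curves, and the effect of one curve may depend on another. The functional linear model with interactions is

$$
Y=\alpha_0+\sum_{j=1}^p\int\beta_j(t)X_j(t)\,dt+\sum_{j<m}\iint\gamma_{jm}(t,t')X_j(t)X_m(t')\,dt\,dt'+\varepsilon. \tag{1}
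$$

Second-order terms of this kind were studied by Yao and Müller (2010), Fuchs et al. (2015) and Usset et al. (2016). We call $X_j$ a *parent* if it appears in a nonzero interaction. Strong heredity requires every parent to have a nonzero main effect.

Building on Choi et al. (2010), Feng et al. (2021) enforced heredity by writing each principal component coefficient of $\gamma_{jm}$ as a multiplier times two main effect coefficients. They studied selection by a penalized joint fit, with $p$ fixed. In their analysis of air pollution, all seven selected predictors are parents.

High-dimensional theory for interaction models usually restricts the joint design. Examples are the irrepresentable condition in Hao et al. (2018), the restricted eigenvalue condition in She et al. (2018), and the sparse Riesz condition in Ye and Yang (2018). In linear regression there is evidence that efficient methods must lose accuracy without such conditions (Zhang et al., 2014; Kelner et al., 2024).

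A joint fit also presumes that the relevant predictors have been recorded. Otherwise an irrelevant curve can be selected as a proxy for a missing one. Methods that allow hidden variables use further structure, such as dense confounding (Ćevid et al., 2020; Wang and Shah, 2025) or non-Gaussian higher cumulants (Nath and Yuan, 2026). Marginal screening avoids the joint fit (Fan and Lv, 2008; Jiang and Liu, 2014; Fan et al., 2016). However, it measures association, so it also retains irrelevant predictors that are strongly correlated with relevant ones.

In this paper, we show that a marginal procedure can select the parents exactly. Let $M_{jr}(t,t')$ be the joint cumulant of $X_j(t)$, $X_j(t')$ and $r$ copies of $Y$, divided by $r!$. For Gaussian predictors, generic multipliers and polynomial decay, we prove that every parent satisfies

$$
M_{j0}=M_{j2}M_{j4}^{-1}M_{j2},
$$

with the inverse understood as a limit of ridge inverses. The identity fails for every predictor that is not a linear function of the parents, however strongly it is correlated with them. Since it involves no other predictor, it is unaffected by leaving any of them unrecorded. We also prove that, under a mild condition on $\varepsilon$, no confounding model with additive independent noise can reproduce the joint law of a parent and the response.

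These conclusions depend on infinite dimension, and they fail in general for scalar predictors. With $s$ parents, the proof uses the first $6sL$ scores of one curve to separate the first $L$ scores of all $s$ curves.

Several ingredients are classical. The surface $M_{j1}$ underlies principal Hessian directions (Li, 1992). Testing membership in the range of an operator is the idea of the MUSIC algorithm (Schmidt, 1986). Nonlinearity is known to help identification under measurement error (Schennach and Hu, 2013) and confounding (Janzing et al., 2009). To our knowledge, the identity above and its use for exact marginal selection are new. From Feng et al. (2021) we use the parameterization, but none of the theorems.

Section 2 describes the criterion and the algorithm. Section 3 states the results, Section 4 gives examples that delimit them, and Section 5 concludes. Proofs are in the appendices.

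## 2 Estimation methodology

### 2.1 Functional principal component analysis

The predictors are centered random elements of $L^2[0,1]$. We identify a surface with its integral operator and write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The Karhunen–Loève expansion is

$$
X_j=\sum_k\tau_{jk}^{1/2}e_{jk}\phi_{jk},
$$

where, for each $j$, the scores $e_{jk}$ are uncorrelated and have unit variance. Put $\beta_{jk}=\langle\beta_j,\phi_{jk}\rangle$ and $\theta_{jk}=\tau_{jk}^{1/2}\beta_{jk}$.

Let $\mathcal E$ be the set of interacting pairs, let $S$ be the set of parents, and let $s=\max(|S|,2)$. The heredity parameterization is

$$
\gamma_{jm}=\sum_{k,l}\alpha_{jm,kl}\,\beta_{jk}\beta_{ml}\,\phi_{jk}\otimes\phi_{ml},\qquad \{j,m\}\in\mathcal E. \tag{2}
$$

We set $\gamma_{mj}=\gamma_{jm}^*$ and $\alpha_{mj,lk}=\alpha_{jm,kl}$. Surfaces and multipliers are zero outside $\mathcal E$.

Let $\mathcal G$ be the closed span of all scores in $L^2(P)$. Let $\mathcal G_j$ and $\mathcal G_S$ be the closed spans of the scores of $X_j$ and of $X_S=(X_j)_{j\in S}$. Define $A_j:L^2[0,1]\to\mathcal G$ by $A_j\psi=\langle\psi,X_j\rangle$, and put

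$$
H=\sum_{j\ne m}A_j\gamma_{jm}A_m^*.
$$

This self-adjoint trace class operator is the Hessian of the regression function in standardized coordinates. Its range lies in $\mathcal G_S$.

The separation of $X_j$ from the parents is

$$
\delta_j=E\|X_j-E(X_j\mid X_S)\|^2.
$$

For Gaussian predictors, $\delta_j=\|(I-\Pi)A_j\|_2^2$, where $\Pi$ is the projection onto $\mathcal G_S$.

### 2.2 The marginal criterion

For a given $j$, define

$$
\Phi_i(z)=\sum_{r=0}^4\frac{z^r}{r!}E(Y^rX_j^{\otimes i}),\qquad i=0,1,2.
$$

For $0\le r\le4$, the cumulant surface $M_{jr}$ is the coefficient of $z^r$ in

$$
\frac{\Phi_2(z)}{\Phi_0(z)}-\frac{\Phi_1(z)\otimes\Phi_1(z)}{\Phi_0(z)^2}. \tag{3}
$$

Our criterion is

$$
D_j(h)=E\|X_j\|^2-\operatorname{tr}\{M_{j2}(M_{j4}+hI)^{-1}M_{j2}\},\qquad D_j=\lim_{h\downarrow0}D_j(h). \tag{4}
$$

It depends only on the law of $(Y,X_j)$.

### 2.3 Model estimation

We observe $n$ independent subjects. Only the predictors in a set $O$, of size $p_0$, are recorded. We consider two designs.

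**(D1)** Each recorded curve is observed in full. Put $X_j^{(1)}=X_j^{(2)}=X_j$.

**(D2)** We observe $T_{jv}$ and $W_{jv}=X_j(T_{jv})+\epsilon_{jv}$ for $j\in O$ and $v=1,2$. The arrays $(T_{jv},\epsilon_{jv})_{j\in O}$ for the two visits are independent of each other and of $(X_1,\ldots,X_p,\varepsilon)$. Each $T_{jv}$ is uniform on $[0,1]$. For constants $C_0$ and $\omega\in(0,1]$,

$$
E(\epsilon_{jv}\mid T_{jv})=0,\qquad E\epsilon_{jv}^2\le C_0,\qquad E\{X_j(t)-X_j(t')\}^2\le C_0|t-t'|^{2\omega}.
$$

Let $q=\lceil8\log(30np_0)\rceil$ and assume $q\le n$. Under (D2), divide $[0,1]$ into $J=\lceil(n/q)^{1/(2\omega+2)}\rceil$ equal bins. Let $X_j^{(v)}$ equal $JW_{jv}$ on the bin containing $T_{jv}$, and zero elsewhere.

For $0\le r\le4$, we estimate the means of

$$
Y^r,\qquad Y^rX_j^{(1)},\qquad \tfrac12Y^r\big(X_j^{(1)}\otimes X_j^{(2)}+X_j^{(2)}\otimes X_j^{(1)}\big),\qquad \langle X_j^{(1)},X_j^{(2)}\rangle. \tag{5}
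$$

Products across visits remove the bias due to measurement error, as in Yao et al. (2005).

Each mean is estimated by the metric median of means (Hsu and Sabato, 2016). That is, we form $q$ blocks of size $\lfloor n/q\rfloor$. Among balls centered at a block mean, we find the smallest that contains more than half of the block means, and return its center.

Substitution in (3) and (4) gives $\hat M_{jr}$ and $\hat D_j=\hat D_j(h)$. We set $\hat D_j=\infty$ if $\hat M_{j4}+hI$ is not positive definite.

### 2.4 Computational algorithm

For tuning parameters $h,\lambda_1,\lambda_2>0$, the algorithm is as follows.

*Step 1.* Compute $\hat D_j$ separately for each $j\in O$.

*Step 2.* Select $\hat S=\{j\in O:\hat D_j\le\lambda_1\}$.

*Step 3.* If the pairs are also wanted, apply Section 2.3 to the stacked predictor $X_{\hat S}$. Let $\hat\Sigma$ and $\hat M_1$ be the estimated surfaces of orders zero and one. Solve $\hat\Sigma\hat\Gamma\hat\Sigma+h\hat\Gamma=\hat M_1$ for $\hat\Gamma=(\hat\gamma_{jm})$.

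*Step 4.* Let $\hat{\mathcal E}$ consist of the pairs $j<m$ in $\hat S$ for which

$$
\hat w_{jm}=\max\{\langle\hat\gamma_{jm},\hat\Sigma_{jj}\hat\gamma_{jm}\hat\Sigma_{mm}\rangle,0\}^{1/2}>\lambda_2.
$$

Step 1 uses matrices of order at most $n$ under (D1) and $J$ under (D2). The cost of selecting $\hat S$ is therefore linear in $p_0$ and polynomial in $n$. The selected model $(\hat S,\hat{\mathcal E})$ obeys strong heredity.

## 3 Asymptotic properties

We use the following conditions.

**(A1)** The predictors are jointly Gaussian and $E\|X_j\|^2\le C_0$. The error is centered and independent of them, with $E\varepsilon^8\le C_0$. Also, $E(\alpha_0+\sum_j\langle\beta_j,X_j\rangle)^2\le C_0s^2$.

**(A2)** Equation (2) holds, and $\theta_{jk}\ne0$ for all $j\in S$ and $k\ge1$. The multipliers $\alpha_{jm,kl}$, for $j<m$ with $\{j,m\}\in\mathcal E$, are independent random variables. They satisfy $|\alpha_{jm,kl}|\le C_0$ and have densities bounded by $C_0$.

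**(A3)** A sum $\sum_{j\in S}\langle\psi_j,X_j\rangle$ vanishes almost surely only if each term does.

**(A4)** For some $1/2<\rho\le\rho'<2\rho$, all $j\in S$ and all $k$,
$$C_0^{-1}k^{-\rho'}\le|\theta_{jk}|\le C_0k^{-\rho}.$$

**(A5)** For some $a>1$ and $b>1/2$, all $j\in S$ and all $k$,
$$C_0^{-1}\le k^a\tau_{jk}\le C_0,\qquad C_0^{-1}\le k^b|\beta_{jk}|\le C_0.$$

Condition (A1) does not require sparse main effects. Condition (A2) defines what we mean by generic. The multipliers are drawn once, after the design and the main effects are fixed, and all statements about data are conditional on them. Any bounded array perturbed by small independent uniform variables of a common width qualifies.

Condition (A3) is used only in Theorem 1, as an alternative to (A4). Condition (A5) adds a lower bound on $|\beta_{jk}|$ to the usual decay assumptions, but needs no eigenvalue spacing. After enlarging $C_0$, it implies (A4) with $\rho=\rho'=a/2+b$. Neither (A4) nor (A5) restricts dependence between predictors.

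Fix $\eta\in(0,1)$. Below, $C$ denotes a constant depending only on $C_0$, $\eta$ and the exponents in the conditions. We write $C_s$ for a quantity of the form $Cs^C$. Both may change between appearances.

We say that $X_j$ *can be explained by confounding* if $(Y,X_j)$ has the same law as some $(Y',X'+G)$, where $G$ is nonconstant and independent of $(Y',X')$. This includes every model $X_j=f(U)+G$, $Y=g(U,\varepsilon')$ in which $G$ is nonconstant and independent of $(U,\varepsilon')$. The functions and distributions in that competing model are arbitrary.

**Theorem 1** *Assume (A1), (A2), and either (A3) or (A4). For almost every draw of the multipliers, the following hold for all $j$.*

*(i) The law of $(Y,X_j)$ determines the conditional covariance of $X_j$ given $X_S$, and hence $\delta_j$.*

*(ii) If $j\in S$ and the characteristic function of $\varepsilon$ has unbounded support, then $X_j$ cannot be explained by confounding.*

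*(iii) If $\delta_j>0$ and $\varepsilon$ is normal with positive variance, then $X_j$ can be explained by confounding.*

The proof is given in Appendix A. Suppose that the error is normal and that no non-parent is a linear function of the parents. Then the parents are exactly the predictors that cannot be explained by confounding. The next theorem shows that three cumulant surfaces suffice to recognize them.

**Theorem 2** *Assume (A1).*

*(i) For arbitrary interaction surfaces, $D_j\ge\delta_j$ for every $j$.*

*(ii) Under (A2) and (A4), almost surely $D_j=0$ for every $j\in S$.*

*(iii) Under (A2) and (A5), with probability at least $1-\eta$ over the multipliers,*

$$
D_j(h)\le C_sh^\nu\quad\text{for all }j\in S,\ h>0,\qquad\text{where }\nu=\frac{a-1}{5a+8b}.
$$

Thus, in the setting of part (ii), $S=\{j:D_j=0\}$ whenever all non-parents have $\delta_j>0$. This holds for every interaction graph, even if some parents are perfectly collinear.

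For the finite sample result, put $\delta=\min_{j\in O\setminus S}\delta_j$ and

$$
\zeta=(q/n)^{1/2}\ \text{ under (D1)},\qquad \zeta=(q/n)^{\omega/(2\omega+2)}\ \text{ under (D2)}.
$$

**Theorem 3** *Assume (A1), (A2), (A5), and either (D1) or (D2). There are $K_1,K_2$ of the form $Cs^C$, and a set of multipliers of probability at least $1-\eta$, with the following property. If $K_1\zeta\le h\le1$, then with probability at least $1-1/n$ over the sample:*

*(i) We have $\hat D_j\ge\delta_j-h$ for all $j\in O$, and $\hat D_j\le K_2h^\nu$ for all $j\in S\cap O$. Consequently,*

$$
\hat S=S\cap O\qquad\text{whenever}\qquad K_2h^\nu\le\lambda_1<\delta-h. \tag{6}
$$

*(ii) Suppose that the inequalities in (6) hold and that $S\subset O$. Suppose also that the covariance $\Sigma$ of $X_S$ satisfies $\Sigma\succeq\kappa\operatorname{diag}(\Sigma_{jj})$ for some $\kappa\in(0,1]$. Put $w_{jm}=\langle\gamma_{jm},\Sigma_{jj}\gamma_{jm}\Sigma_{mm}\rangle^{1/2}$. Then $\hat{\mathcal E}=\mathcal E$ whenever*

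$$
K_2h^{1/2}/\kappa\le\lambda_2<\tfrac12\min_{\{j,m\}\in\mathcal E}w_{jm}.
$$

Part (i) allows any number of predictors, including parents, to be unrecorded. For $0<\delta\le1$, suitable tuning gives exact selection once $n\ge C_s\delta^{-2/\nu}q$ under (D1). Under (D2), the exponent $2/\nu$ becomes $(2\omega+2)/(\omega\nu)$. Part (ii) is a standard low-dimensional step, and its eigenvalue condition concerns only the parents.

The unknown constants are not needed for consistency. Suppose that the parents and their effects are fixed, that $\delta$ is bounded away from zero, and that $\zeta\to0$. Then $h=\zeta^{1/2}$ and $\lambda_1=\lambda_2=1/\log(1/\zeta)$ eventually satisfy the required inequalities.

**Theorem 4** *Let $a>1$, $b>1/2$, $p\ge17$ and $n\ge\log p$, and let $C_0$ be sufficiently large in terms of $a,b$. Fix any nonzero multiplier array bounded by $C_0$. There are $p-1$ models satisfying (A1), (A5) and (2) with this array, each with two parents and*

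$$
\min_{j\notin S}\delta_j\ge C^{-1}(\log p/n)^{(a-1)/(a+2b-1)},
$$

*such that every estimator of $S$ errs with probability at least $1/2$ under one of them. This holds even if all $p$ curves are observed in full.*

For fixed $s$ and design (D1), Theorem 3 attains separation of order $(q/n)^{(a-1)/(10a+16b)}$. A polynomial rate is therefore attainable with unrecorded predictors, and no method improves on a polynomial rate even with complete data. We do not determine the optimal exponent.

## 4 Examples

In each example, $\varepsilon$ is standard normal.

**Example 1 (no interaction).** Suppose that $X_j$ has a main effect but is not a parent. Write $\varepsilon=\varepsilon_1+\varepsilon_2$ with independent normal summands, and regard $\langle\beta_j,X_j\rangle+\varepsilon_1$ as a new, unrecorded predictor. This gives a model of the form (1) with $\beta_j=0$ and the same law for all recorded data. Such a main effect is therefore not identifiable when predictors may be missing.

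**Example 2 (finite dimension).** Let $X_1,X_2,X_3$ be independent standard normal scalars, and let

$$
Y=X_1+X_2+X_3+X_3(\alpha X_1+\alpha'X_2)+\varepsilon,\qquad \alpha\alpha'\ne0.
$$

Then $Y$ is a function of $X_3$, $U=\alpha X_1+\alpha'X_2$ and $V=X_1+X_2+\varepsilon$. The residual $G=X_1-E(X_1\mid U,V)$ is nonconstant and independent of these three variables. Hence the parent $X_1$ can be explained by confounding for every such choice of multipliers.

**Example 3 (tied multipliers).** Let $X_1,X_2,X_3$ be independent copies of a Gaussian curve. Take $\beta_1=\beta_2$, $\gamma_{13}=\gamma_{23}\ne0$ and $\gamma_{12}=0$. Then $G=(X_1-X_2)/2$ is independent of $(Y,X_1+X_2)$, so $X_1$ can be explained by confounding. Some genericity is thus needed even when each surface has infinite rank.

## 5 Conclusion

For Gaussian functional predictors with generic hereditary interactions and polynomial decay, each parent can be recognized from its joint law with the response. This gives exact selection at a cost linear in the number of recorded predictors. The procedure tolerates omitted predictors and, under a Hölder condition, needs only two noisy measurements per curve.

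The selection guarantee relies on Gaussianity and on the quadratic form of (1). Its exponent is small, and we make no claim about performance at moderate sample sizes. The optimal exponent and extensions to other designs remain open.

## Appendix A: Proofs of theorems

The lemmas used here are proved in Appendix B.

### A.1 Proof of Theorem 1

Fix $\psi$ and put $Z=A_j\psi$. By Lemma 1, the law of $(Y,Z)$ determines

$$
F_Z(t)=\langle Z,(I-itH)^{-1}Z\rangle
$$

near $t=0$. This function is analytic on the real line, so it is determined everywhere. Dominated convergence and Lemma 3 give

$$
\lim_{t\to\infty}F_Z(t)=\|(I-\Pi)Z\|^2=\operatorname{Var}(Z\mid X_S). \tag{A.1}
$$

This proves (i).

For (ii), suppose that $(Y,X_j)$ has the law of $(Y',X'+G)$, with $G$ independent of $(Y',X')$. Cramér's (1936) theorem states that independent summands of a normal variable are normal, possibly degenerate. Thus $\langle\psi,G\rangle$ is normal, with variance $g$, say. It follows that

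$$
|Ee^{itY+iuZ}|\le e^{-gu^2/2}.
$$

Fix $t$ with $Ee^{it\varepsilon}\ne0$. Comparing with Lemma 1 as $u\to\infty$ gives $g\le\operatorname{Re}F_Z(t)$. Such $t$ can be taken arbitrarily large, so (A.1) gives $g=0$ when $j\in S$. Since $\psi$ is arbitrary, $G$ is constant.

For (iii), put $V=\sum_m\langle\beta_m,X_m\rangle+\varepsilon$, $X'=E(X_j\mid X_S,V)$ and $G=X_j-X'$. By joint normality, $G$ is independent of $(X_S,V)$, and hence of $(Y,X')$. If $G=0$, every $A_j\psi$ lies in $\mathcal G_S+\mathbb RV$. Its coefficient on $V$ must vanish, because $A_j\psi$ is uncorrelated with $\varepsilon$. This contradicts $\delta_j>0$. □

### A.2 Proof of Theorem 2

For a Hilbert–Schmidt operator $B$ on $L^2[0,1]$, Lemma 1 gives

$$
Q_j(B):=\|A_j-H^2A_jB\|_2^2=E\|X_j\|^2-2\langle M_{j2},B\rangle+\langle B,M_{j4}B\rangle.
$$

Completing the square yields

$$
D_j(h)=\min_B\{Q_j(B)+h\|B\|_2^2\},\qquad D_j=\inf_BQ_j(B). \tag{A.2}
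$$

The range of $H$ lies in $\mathcal G_S$, so $Q_j(B)\ge\|(I-\Pi)A_j\|_2^2$. This proves (i).

For (ii), let $\{j,m\}\in\mathcal E$. Let $L\to\infty$ in Lemma 2, for both orderings of the pair. Since $\rho'<2\rho$, we obtain

$$
\mathcal G_m\subset\overline{H\mathcal G_j},\qquad \mathcal G_j\subset\overline{H\mathcal G_m}\subset\overline{H^2\mathcal G_j}. \tag{A.3}
$$

These inclusions hold almost surely because $\eta$ is arbitrary. The range of $A_j$ is dense in $\mathcal G_j$. We can therefore choose $B\phi_{jl}$ so that $H^2A_jB\phi_{jl}$ is arbitrarily close to $A_j\phi_{jl}$, for each $l\le L$. Set $B=0$ on the orthogonal complement of these $L$ eigenfunctions. Then (A.2) gives $D_j\le\sum_{l>L}\tau_{jl}$, which tends to zero.

For (iii), take $\rho=\rho'=a/2+b$ and work on the event of Lemma 2. Fix $\{j,m\}\in\mathcal E$ and $l\le L$. The lemma, with target $e_{jl}$, gives $u=\sum_{k\le6sL}u_ke_{mk}$ such that

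$$
\|Hu-\theta_{jl}e_{jl}\|\le C_sL^{-\rho},\qquad \sum_k|u_k|\le(6sL)^{1/2}\|u\|\le C_sL^\rho.
$$

Put $L'=\lceil6sL^{2\rho/(2\rho-1/2)}\rceil$. For each $k\le6sL$, apply the lemma at level $L'$ with target $e_{mk}$. It gives $u'_k$, in the span of the first $6sL'$ scores of $X_j$, with

$$
Hu'_k=\theta_{mk}e_{mk}+v_k,\qquad \|u'_k\|\le C_s(L')^{\rho-1/2},\qquad \|Hv_k\|\le C_sk^{-\rho}(L')^{1/2-2\rho}.
$$

Set $y_l=\sum_k(u_k/\theta_{mk})u'_k$. Then $H^2y_l=Hu+\sum_k(u_k/\theta_{mk})Hv_k$. Since $(L')^{1/2-2\rho}\le L^{-2\rho}$,

$$
\|H^2y_l-\theta_{jl}e_{jl}\|\le C_sL^{-\rho},\qquad \|y_l\|\le C_sL^{2\rho}(L')^{\rho-1/2}.
$$

By (A5), we can write $y_l=A_j\psi_l$ with

$$
\|\psi_l\|\le C_sL^{2\rho}(L')^{\rho+a/2-1/2}\le C_sL^{3\rho+a/2}.
$$

The last step uses the inequality $(x-1/2)\,2\rho/(2\rho-1/2)\le x$, valid for $x\le2\rho$, with $x=\rho+a/2$.

Define $B\phi_{jl}=\psi_l/\beta_{jl}$ for $l\le L$, and let $B$ vanish on the orthogonal complement. Since $A_j\phi_{jl}=\theta_{jl}e_{jl}/\beta_{jl}$,

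$$
Q_j(B)\le C_sL^{2b+1-2\rho}+CL^{1-a}\le C_sL^{1-a},\qquad \|B\|_2^2\le C_sL^{4a+8b+1}.
$$

For $h\le1$, take $L=\lceil h^{-1/(5a+8b)}\rceil$ in (A.2). For $h>1$, take $B=0$. □

### A.3 Proof of Theorem 3

Work on the events of Theorem 2(iii) and Lemma 4. Choose $K_1$ so that the errors in Lemma 4 are at most $h/2$. Then $\hat M_{j4}+hI\succeq(h/2)I$. The estimated version of $Q_j$ satisfies

$$
|\hat Q_j(B)-Q_j(B)|\le\tfrac h2(1+\|B\|_2)^2\le h+h\|B\|_2^2.
$$

Add $h\|B\|_2^2$ to $\hat Q_j(B)$ and minimize over $B$. This gives

$$
D_j-h\le\hat D_j\le D_j(2h)+h.
$$

Part (i) follows from Theorem 2 and $h\le h^\nu$.

For (ii), we have $\hat S=S$. Put $\Gamma=(\gamma_{jm})_{j,m\in S}$, and define $\mathcal LB=\Sigma B\Sigma$ and $\hat{\mathcal L}B=\hat\Sigma B\hat\Sigma$. Lemma 1 gives $M_1=\mathcal L\Gamma$ for the stacked predictor. After enlarging $K_1$, we have $\|\hat{\mathcal L}-\mathcal L\|\le h/2$.

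For $\Delta=\hat\Gamma-\Gamma$,

$$
\|(\hat{\mathcal L}+hI)\Delta\|_2=\|\hat M_1-\hat{\mathcal L}\Gamma-h\Gamma\|_2\le C_sh.
$$

Taking the inner product with $\Delta$ gives

$$
\langle\Delta,\mathcal L\Delta\rangle+\tfrac h2\|\Delta\|_2^2\le C_sh\|\Delta\|_2.
$$

Hence $\|\Delta\|_2\le C_s$ and $\langle\Delta,\mathcal L\Delta\rangle\le C_sh$. The condition on $\Sigma$ now implies

$$
\sum_{j,m}\langle\Delta_{jm},\Sigma_{jj}\Delta_{jm}\Sigma_{mm}\rangle\le C_sh/\kappa^2.
$$

Replacing $\hat\Sigma$ by $\Sigma$ in the definition of $\hat w_{jm}^2$ changes it by at most $C_sh$. The triangle inequality therefore gives $|\hat w_{jm}-w_{jm}|\le C_sh^{1/2}/\kappa$, which proves (ii). □

### A.4 Proof of Theorem 4

Give all predictors the same eigenfunctions and the eigenvalues $k^{-a}$. Let $X_2,\ldots,X_p$ share their first $K$ scores, and let all distinct scores be independent standard normal variables.

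In model $j\in\{2,\ldots,p\}$, only $X_1$ and $X_j$ have main effects, both with coefficients $k^{-b}$. They interact through the given array, and $\varepsilon$ is standard normal. Every non-parent then has separation $\sum_{k>K}k^{-a}\ge C^{-1}K^{1-a}$.

With $\theta_k=k^{-a/2-b}$, the regression functions satisfy

$$
f_j-f_m=\sum_{l>K}\theta_l(e_{jl}-e_{ml})\Big(1+\sum_k\alpha_{kl}\theta_ke_{1k}\Big).
$$

The Kullback–Leibler divergence between the two sample laws is thus

$$
\tfrac n2E(f_j-f_m)^2\le CnK^{1-a-2b}.
$$

Take $K=\lceil C'(n/\log p)^{1/(a+2b-1)}\rceil$, with $C'$ so large that this is at most $\frac14\log(p-1)$. By Fano's inequality, the average error probability is at least $3/4-\log2/\log(p-1)\ge1/2$. □

## Appendix B: Some lemmas and their proofs

The first lemma is the classical calculation for Gaussian quadratic forms.

**Lemma 1** *Assume (A1). For $Z\in\mathcal G$ and real $t,u$,*

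$$
Ee^{itY+iuZ}=Ee^{it\varepsilon}\exp\{c_0(t)+c_1(t)u-\tfrac12u^2F_Z(t)\},
$$

*where $c_0(t),c_1(t)$ are finite complex numbers and $F_Z(t)=\langle Z,(I-itH)^{-1}Z\rangle$. Moreover, $M_{jr}=A_j^*H^rA_j$ for $r\le4$. The same formula holds for stacked predictors.*

*Proof.* Let $(g_k)$ be an orthonormal basis of $\mathcal G$ with $Hg_k=\chi_kg_k$. The $g_k$ are independent standard normal variables, and $\sum_k|\chi_k|<\infty$. Substituting $X_j=\sum_kg_kA_j^*g_k$ in (1) gives

$$
Y=\alpha_0+\sum_kb_kg_k+\tfrac12\sum_k\chi_kg_k^2+\varepsilon,\qquad \sum_kb_k^2<\infty.
$$

For $Z=\sum_kz_kg_k$, Gaussian integration yields

$$
Ee^{itY+iuZ}=Ee^{it(\alpha_0+\varepsilon)}\prod_k(1-it\chi_k)^{-1/2}\exp\Big\{-\frac{(tb_k+uz_k)^2}{2(1-it\chi_k)}\Big\}.
$$

This proves the first assertion. For $t$ near zero, differentiate the logarithm twice at $u=0$ to obtain

$$
\frac{E(Z^2e^{itY})}{Ee^{itY}}-\Big\{\frac{E(Ze^{itY})}{Ee^{itY}}\Big\}^2=F_Z(t)=\sum_{r\ge0}(it)^r\langle Z,H^rZ\rangle.
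$$

Take $Z=A_j\psi$, compare Taylor coefficients with (3), and polarize. □

The next lemma is the main step. Isolating one random row is a familiar device in smoothed analysis (Sankar et al., 2006). The density estimate in the proof is an elementary version of the small ball bounds of Rudelson and Vershynin (2015).

From here on, $\mu=(j,k)$ ranges over $S\times\mathbb N$. We write $e_\mu$, $\theta_\mu$ and $\alpha_{\mu\mu'}$ accordingly.

**Lemma 2** *Assume (A1), (A2) and (A4). With probability at least $1-\eta$, the following holds for all ordered pairs $(j,m)$ with $\{j,m\}\in\mathcal E$ and all integers $1\le l\le L$. There are $u\in\operatorname{span}\{e_{jk}:k\le6sL\}$ and $v\in\mathcal G$ such that $Hu=\theta_{ml}e_{ml}+v$ and*

$$
\|u\|\le C_sL^{\rho'-1/2},\qquad \|v\|\le C_sL^{\rho'-2\rho},\qquad \|Hv\|\le C_sl^{-\rho}L^{1/2-\rho}\|v\|.
$$

*Proof.* **Decomposition.** Define $Rx=\sum_\mu x_\mu e_\mu$ for square summable $x$. The scores of each predictor are orthonormal, so $\|R\|^2\le s$. By (2), $H=R\Theta R^*$, where $\Theta_{\mu\mu'}=\alpha_{\mu\mu'}\theta_\mu\theta_{\mu'}$.

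Let $\Lambda=S\times\{1,\ldots,L\}$. Obtain $\Theta'$ from $\Theta$ by setting the rows and columns in $\Lambda$ to zero. Put

$$
T=R\Theta'R^*,\qquad r_\mu=\sum_{\mu'\notin\Lambda}\alpha_{\mu\mu'}\theta_{\mu'}e_{\mu'}\quad(\mu\in\Lambda).
$$

Since $\sum_{\mu\notin\Lambda}\theta_\mu^2\le CsL^{1-2\rho}$,

$$
\|T\|_2\le C_sL^{1-2\rho},\qquad \|r_\mu\|\le C_sL^{1/2-\rho}. \tag{B.1}
$$

If $y$ is orthogonal to $e_\mu$ for all $\mu\in\Lambda$, then

$$
Hy=\sum_{\mu\in\Lambda}\theta_\mu\langle r_\mu,y\rangle e_\mu+Ty. \tag{B.2}
$$

**A subspace independent of one row.** Put $\mu_0=(m,l)$. Let $U$ consist of the vectors in $\operatorname{span}\{e_{jk}:k\le6sL\}$ that are orthogonal to all of the following:

- $e_\mu$ and $Te_\mu$, for $\mu\in\Lambda$;
- $r_\mu$ and $Tr_\mu$, for $\mu\in\Lambda\setminus\{\mu_0\}$;
- $sL$ orthonormal eigenvectors of $T$ with the largest absolute eigenvalues, chosen measurably as a function of $T$.

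There are at most $5sL$ constraints, so $d=\dim U\ge sL$. Vectors in $U$ have no component on $e_{j1},\ldots,e_{jL}$.

Consider the multiplier vector

$$
\mathbf a=(\alpha_{\mu_0,(j,k)})_{L<k\le6sL}\in\mathbb R^N,\qquad N\le6d.
$$

Its entries occur neither in $T$ nor in any $r_\mu$ with $\mu\ne\mu_0$. Condition on all other multipliers. This fixes $U$.

For $u=\sum_ku_ke_{jk}\in U$, put $c(u)=(\theta_{jk}u_k)_{L<k\le6sL}$. The map $c$ is injective, and

$$
\langle r_{\mu_0},u\rangle=\langle\mathbf a+\mathbf a_0,c(u)\rangle
$$

for a vector $\mathbf a_0$ fixed by the conditioning.

**A small ball bound.** Let $V$ be a $d\times N$ matrix whose orthonormal rows span $c(U)$. By the Cauchy–Binet formula, the squares of its $d\times d$ minors sum to one. Some minor therefore has absolute value at least $2^{-N/2}\ge8^{-d}$. Conditioning on the coordinates outside this minor shows that $V\mathbf a$ has density at most $(8C_0)^d$.

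A ball of radius $x\sqrt d$ in $\mathbb R^d$ has volume at most $(5x)^d$. With $x=\eta/(240C_0)$, we obtain

$$
P\{\|V(\mathbf a+\mathbf a_0)\|\le x\sqrt d\}\le(\eta/6)^{sL}.
$$

For each $L$ there are at most $(sL)^2$ triples $(j,m,l)$. Since $i^2\le3^i$, the probability that any of these events occurs is at most $\sum_{i\ge1}(\eta/2)^i\le\eta$.

**Construction of $u$ and $v$.** Outside these events, choose $u\in U$ with

$$
c(u)=\frac{V^\top V(\mathbf a+\mathbf a_0)}{\|V(\mathbf a+\mathbf a_0)\|^2}.
$$

Then $\langle r_{\mu_0},u\rangle=1$ and $\|c(u)\|\le1/(x\sqrt{sL})$. The lower bound in (A4) gives $\|u\|\le C_sL^{\rho'-1/2}$. By (B.2), $Hu=\theta_{\mu_0}e_{\mu_0}+v$ with $v=Tu$.

The orthogonal complement of the chosen eigenvectors is invariant under $T$. On it, $T$ has norm at most

$$
\sigma:=\|T\|_2/\sqrt{sL}\le C_sL^{1/2-2\rho}.
$$

Hence $\|v\|\le\sigma\|u\|\le C_sL^{\rho'-2\rho}$ and $\|Tv\|\le\sigma\|v\|$.

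Finally, the constraints involving $Te_\mu$ and $Tr_\mu$ show that $v$ is orthogonal to every $e_\mu$ with $\mu\in\Lambda$, and to every $r_\mu$ with $\mu\ne\mu_0$. A second use of (B.2) gives

$$
Hv=\theta_{\mu_0}\langle r_{\mu_0},v\rangle e_{\mu_0}+Tv.
$$

The last bound follows from (B.1), $|\theta_{\mu_0}|\le C_0l^{-\rho}$ and $L^{-\rho}\le l^{-\rho}$. □

**Lemma 3** *Under the conditions of Theorem 1, almost surely $\ker H=\mathcal G_S^\perp$.*

*Proof.* Clearly $\mathcal G_S^\perp\subset\ker H$. Under (A4), letting $L\to\infty$ in Lemma 2 puts every parent score in the closure of the range of $H$. Since $\eta$ is arbitrary, this proves the claim.

Now assume (A3). For $\mu_0=(m,l)$, choose $j$ with $\{j,m\}\in\mathcal E$ and put

$$
\tilde\alpha_k=\frac{\alpha_{(j,k),\mu_0}-E\alpha_{(j,k),\mu_0}}{\operatorname{Var}(\alpha_{(j,k),\mu_0})}.
$$

The density bound keeps these variances away from zero, so the $\tilde\alpha_k$ are uniformly bounded. By the strong law for independent bounded variables, almost surely

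$$
N^{-1}\sum_{k\le N}\tilde\alpha_k\alpha_{(j,k),\mu}\longrightarrow\mathbf 1\{\mu=\mu_0\}\qquad\text{for all }\mu,\mu_0. \tag{B.3}
$$

Suppose that $Hv=0$. By (A3), $A_j\sum_m\gamma_{jm}A_m^*v=0$ for each $j\in S$. Put $y_\mu=\theta_\mu\langle e_\mu,v\rangle$, which is absolutely summable. Taking the coefficient of $e_{jk}$ and dividing by $\theta_{jk}$ gives

$$
\sum_\mu\alpha_{(j,k),\mu}y_\mu=0.
$$

Multiply by $\tilde\alpha_k$ and average over $k\le N$. By (B.3) and dominated convergence, $y_{\mu_0}=0$. Since $\mu_0$ is arbitrary, $v\perp\mathcal G_S$. □

**Lemma 4** *Under the conditions of Theorem 3, the following holds for every draw of the multipliers, with probability at least $1-1/n$. For all $j\in O$ and $r\le4$, we have $\|\hat M_{jr}-M_{jr}\|_2\le C_s\zeta$, and the estimate of $E\|X_j\|^2$ has error at most $C_s\zeta$. If $S\subset O$, the same bounds hold for $X_S$.*

*Proof.* Let $V$ be one of the random elements in (5). By Chebyshev's inequality, each block mean lies within

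$$
x=2\{E\|V\|^2/\lfloor n/q\rfloor\}^{1/2}
$$

of $EV$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-q/8}$. In that case the selected ball has radius at most $2x$ and contains one of these block means. Its center is therefore within $3x$ of $EV$.

Including those for $X_S$, there are at most $15(p_0+1)$ nontrivial means. The total failure probability is thus at most $1/n$.

Conditions (A2) and (A5) give $\|\gamma_{jm}\|_2\le C$. Gaussian moment bounds and the independence of $\varepsilon$ then yield

$$
E\{(1+Y^8)(1+\|X_j\|^4)\}\le C_s.
$$

Under (D1), every required moment is consequently estimated within $C_s(q/n)^{1/2}$.

Under (D2), let $P_J$ be the projection onto functions constant on the bins. Given all predictors and $\varepsilon$, the variables $X_j^{(1)}$ and $X_j^{(2)}$ are independent. Each has mean $P_JX_j$ and expected squared norm at most $J(\|X_j\|^2+C_0)$. The stochastic error is therefore at most $C_sJ(q/n)^{1/2}$.

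The Hölder condition gives $E\|X_j-P_JX_j\|^2\le C_0J^{-2\omega}$. By the Cauchy–Schwarz inequality, the bias is at most $C_sJ^{-\omega}$. Our choice of $J$ makes the total error at most $C_s\zeta$.

Since $\Phi_0(0)=1$, each coefficient in (3) is a fixed polynomial expression in these moments, with tensor products where appropriate. The moments have norm at most $C_s$, and $\zeta\le1$. The stated bounds follow. The argument for $X_S$ is identical, with additional powers of $s$. □

## References

Ćevid, D., Bühlmann, P., Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research, 21*(232), 1–41.

Choi, N. H., Li, W., Zhu, J. (2010). Variable selection with the strong heredity constraint and its oracle property. *Journal of the American Statistical Association, 105*, 354–364.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift, 41*, 405–414.

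Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B, 70*, 849–911.

Fan, Y., Kong, Y., Li, D., Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Feng, S., Zhang, M., Tong, T. (2021). Variable selection for functional linear models with strong heredity constraint. *Annals of the Institute of Statistical Mathematics*. doi:10.1007/s10463-021-00798-z.

Fuchs, K., Scheipl, F., Greven, S. (2015). Penalized scalar-on-functions regression with interaction term. *Computational Statistics & Data Analysis, 81*, 38–51.

Hao, N., Feng, Y., Zhang, H. H. (2018). Model selection for high-dimensional quadratic regression via regularization. *Journal of the American Statistical Association, 113*, 615–625.

Hsu, D., Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research, 17*(18), 1–40.

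Janzing, D., Peters, J., Mooij, J., Schölkopf, B. (2009). Identifying confounders using additive noise models. *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*.

Jiang, B., Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *The Annals of Statistics, 42*, 1751–1786.

Kelner, J. A., Koehler, F., Meka, R., Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *Journal of the American Statistical Association, 87*, 1025–1039.

Nath, A., Yuan, M. (2026). Linear regression beyond covariance: Latent slope spectra from higher-order cumulants. arXiv:2610.17772.

Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices, 2015*, 9594–9617.

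Sankar, A., Spielman, D. A., Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications, 28*, 446–476.

Schennach, S. M., Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association, 108*, 177–186.

Schmidt, R. O. (1986). Multiple emitter location and signal parameter estimation. *IEEE Transactions on Antennas and Propagation, 34*, 276–280.

She, Y., Wang, Z., Jiang, H. (2018). Group regularized estimation under structural hierarchy. *Journal of the American Statistical Association, 113*, 445–454.

Usset, J., Staicu, A. M., Maity, A. (2016). Interaction models for functional regression. *Computational Statistics & Data Analysis, 94*, 317–329.

Wang, Y., Shah, R. (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.

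Yao, F., Müller, H. G. (2010). Functional quadratic regression. *Biometrika, 97*, 49–64.

Yao, F., Müller, H. G., Wang, J. L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association, 100*, 577–590.

Ye, C., Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.

Zhang, Y., Wainwright, M. J., Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proceedings of the 27th Conference on Learning Theory*.
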